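# The cost of sampling under efficient local exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient local exploration (ELE) is the standard model for analysing parallel tempering (PT). It assumes that each MCMC move refreshes the energy, though possibly not the state. Under ELE, non-reversible PT spends order $\Lambda^2$ moves per restart, where $\Lambda$ is the global communication barrier. We ask what the best possible sampler would spend under the same assumption, and answer this for every law of the energy. If the explorers are reversible, one move applied to a reference draw is already an exact sample from the target. For general explorers the optimal cost is $\Theta(\Lambda)$, attained by a perfect sampler. For methods that never reuse a state, as PT never does, the optimal cost is $\Theta(\Lambda^2)$. If ELE holds only up to a total variation error $\delta$, the optimal cost stays linear while $\delta\Lambda$ is small, and becomes $\Lambda^2e^{\Theta(\delta\Lambda)}$ once $\delta\Lambda$ exceeds a constant.

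## 1. Introduction

Tempering methods sample a difficult target $\pi_1$ by linking it to a tractable reference $\pi_0$ through a path of distributions $\pi_\beta$. Parallel tempering [3] runs one MCMC kernel, called an *explorer*, at each of $N+1$ points on the path, and exchanges states between neighbouring points.

The exchanges depend on a state only through its *energy* $V=\log(\mathrm d\pi_0/\mathrm d\pi_1)$. This makes it natural to model the explorers by their effect on $V$ alone. Surjanovic, Syed, Bouchard-Côté and Campbell [10] assume that every move produces a fresh energy with the correct law. They obtain a mixing time of order $N\Lambda$ for the target component of non-reversible PT, where $\Lambda$ is the global communication barrier (GCB). With the usual choice $N\asymp\Lambda$, this amounts to order $\Lambda^3$ moves for a first sample.

An explorer can satisfy ELE without ever leaving its current mode, so the assumption appears to leave the main work to PT. We examine whether it does. Given explorers that satisfy ELE, exactly or approximately, how many moves are needed to sample the target, and is PT the right way to spend them?

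**Our contributions.** We let $\delta$ be the largest total variation error in the law of the energy after one move, so that ELE is the case $\delta=0$. The table gives the worst-case expected number of moves of the best sampler with total variation error at most $1/4$. It holds for every law of the energy with $\Lambda\ge64$, with absolute constants. A sampler is *copy-free* if it never passes the same state to an explorer twice.

| ELE defect | Reversible explorers | All explorers | All explorers, copy-free samplers |
|---|---|---|---|
| $\delta=0$ | $2$ | $\Theta(\Lambda)$ | $\Theta(\Lambda^2)$ |
| $0<\delta\le\frac1{200\Lambda}$ | $\Omega\big(\frac{\Lambda}{\log(1/\delta)}\big)$, $O(\Lambda)$ | $\Theta(\Lambda)$ | $\Theta(\Lambda^2)$ |
| $\frac4\Lambda\le\delta\le\frac18$ | $\Lambda^2e^{\Theta(\delta\Lambda)}$ | $\Lambda^2e^{\Theta(\delta\Lambda)}$ | $\Lambda^2e^{\Theta(\delta\Lambda)}$ |

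Section 2 sets up the model. In Section 3 we show that ELE says precisely that the time-reversed explorer carries every distribution on the path to its own target. Section 4 gives a perfect sampler of linear cost and the matching lower bounds. It also shows that no communication scheme lets PT with polynomially many chains converge in fewer than order $\Lambda^2/\log\Lambda$ iterations in the worst case. Section 5 treats $\delta>0$, and Section 6 discusses practical consequences. Proofs are in the appendices.

**Related work.** The GCB and a stationary form of ELE were introduced by Syed et al. [12]. Their formula for the restart rate gives order $\Lambda^2$ moves per restart when $N\asymp\Lambda$. Similar independence assumptions lead to quadratic costs for simulated tempering [2] and for annealed sequential Monte Carlo (SMC) [11]. These works analyse particular algorithms and do not ask what the assumption itself permits.

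The closest results concern reward-guided generation over a horizon $T$, with bounded weight ratios [4, 9, 14]. There, stepwise rejection sampling is exact when the value function is exact. For a one-step error $\kappa$ in the value function, Zhu and Lu [14] bound the error of that method by $2T\kappa$, bound the cost of SMC by $T^2(1+\kappa)^{O(T)}$, and prove a lower bound of order $(1+\kappa)^{2T/3}$. A threshold at the inverse length, with exponential cost beyond it, is therefore known in that setting. Their lower bound is a constant when $\kappa=O(1/T)$, so it does not decide between linear and quadratic cost. Golowich et al. [4] prove a slightly superlinear bound for myopic particle filters and leave the remaining gap open. In the tempering model we close the corresponding gap, for all adaptive samplers and every energy law, with no bound on the weights.

Several of our tools are borrowed. The computation in Section 3 is the one behind the backward kernels of annealed importance sampling [8]. Our perfect sampler combines stepwise rejection with the residual-kernel idea of the multigamma coupler and read-once coupling from the past [7, 13]. The proof of Theorem 5.2 uses the change of measure familiar from bandit lower bounds [5].

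## 2. Preliminaries

### 2.1. Annealing

Let $\pi_0\ne\pi_1$ be mutually absolutely continuous distributions on a standard Borel space, and let $V=\log(\mathrm d\pi_0/\mathrm d\pi_1)$. For $\beta\in[0,1]$ set
$$\pi_\beta(\mathrm dx)\propto e^{-\beta V(x)}\pi_0(\mathrm dx),\qquad \nu_\beta=V_*\pi_\beta .$$
We call $\nu=\nu_0$ the *energy law*. It determines every $\nu_\beta$.

### 2.2. Global communication barrier

With $V,V'$ independent draws from $\nu_\beta$, define
$$\lambda(\beta)=\tfrac12\mathbb E|V-V'|,\qquad \Lambda(\beta)=\int_0^\beta\lambda(s)\,\mathrm ds,\qquad \Lambda=\Lambda(1).$$
The GCB $\Lambda$ is always finite (Lemma A.1).

Given a schedule $0=\beta_0<\dots<\beta_N=1$, PT accepts a swap between energy $v$ in chain $n$ and energy $w$ in chain $n+1$ with probability
$$\alpha_n(v,w)=\min\{1,e^{(\beta_{n+1}-\beta_n)(w-v)}\}.$$
Write $a_n$ for the mean of $\alpha_n$ under $\nu_{\beta_n}\otimes\nu_{\beta_{n+1}}$. All our algorithms use
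$$N=\lceil4\Lambda\rceil,\qquad \Lambda(\beta_n)=n\Lambda/N. \tag{1}$$
This schedule has $a_n\ge1/2$ for every $n$ (Lemma A.3).

### 2.3. Explorers and samplers

A *problem* consists of $\pi_0$, $V$, and $\pi_\beta$-invariant kernels $K_\beta$, jointly measurable in $\beta$ and the state, with $K_0(x,\cdot)=\pi_0$. Its *ELE defect* is
$$\sup_{\beta,x}\ \mathrm{TV}\big(V_*K_\beta(x,\cdot),\,\nu_\beta\big).$$
Zero defect is Assumption 4.1 of [10], imposed at every $\beta$.

A *sampler* is a randomized algorithm that makes a sequence of *calls*. In each call it chooses $\beta$ and, if $\beta>0$, a previously created state $x$. A new state is then drawn from $K_\beta(x,\cdot)$, and the sampler is told its energy and nothing else. A call with $\beta=0$ is a reference draw, and we call the resulting state a *root*. Every state descends from one root through a unique *lineage*.

After an almost surely finite number $Q$ of calls, the sampler outputs one of the states it has created. Its *error* is the total variation distance from the law of the output to $\pi_1$, and its *cost* is $\mathbb EQ$. The sampler may depend on $\nu$, on a bound for the defect, and on the desired error. All computation other than calls is free.

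A sampler is *copy-free* if no state is the input of two calls. PT started from reference draws is copy-free, whatever energy-based communication scheme it uses. So are simulated tempering and annealed importance sampling. SMC with resampling is a sampler, but is not copy-free.

## 3. Efficient local exploration and time reversal

The time reversal $K^*$ of a $\pi_\beta$-invariant kernel $K$ is defined by $\pi_\beta(\mathrm dx)K(x,\mathrm dx')=\pi_\beta(\mathrm dx')K^*(x',\mathrm dx)$.

**Theorem 3.1.** *For a $\pi_\beta$-invariant kernel $K$, the following are equivalent.*

1. *$V_*K(x,\cdot)=\nu_\beta$ for $\pi_\beta$-almost every $x$.*
2. *$\pi_{\beta'}K^*=\pi_\beta$ for every $\beta'\in[0,1]$.*

*If $K$ is reversible and positive semidefinite, they are also equivalent to:*

3. *$V(X)$ and $V(X')$ are independent when $X\sim\pi_\beta$ and $X'\sim K(X,\cdot)$.*

Condition 3 is the stationary form of ELE used in [12].

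**Corollary 3.2.** *If the explorers are reversible and have zero defect, then $\pi_0K_1=\pi_1$. Moreover, PT started from independent reference draws has law $\bigotimes_n\pi_{\beta_n}$ at every iteration $t\ge1$.*

For reversible explorers, then, ELE removes the need for tempering. The same holds whenever $K_1^*$ can be simulated, as it can for a systematic-scan Gibbs sampler by reversing the scan. What remains is to understand what can be done with the forward kernels alone.

## 4. The cost of sampling: exact local exploration

### 4.1. A perfect sampler

Algorithm 1 moves a single state up the path. It uses the swap test of PT, but discards failed attempts to climb and retries them from the same parent.

> **Algorithm 1** (Rollback sampler). Draw $x\sim\pi_0$. For $n=0,\dots,N-1$, perform the following two phases.
>
> *Climb.* Draw $x'\sim K_{\beta_n}(x,\cdot)$ and $x''\sim K_{\beta_{n+1}}(x,\cdot)$. With probability $\alpha_n(V(x'),V(x''))$, set $x\leftarrow x'$ and end the phase. Otherwise keep $x$ and repeat.
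>
> *Settle.* Draw $x'\sim K_{\beta_{n+1}}(x,\cdot)$ and $x''\sim K_{\beta_n}(x,\cdot)$. With probability $\alpha_n(V(x''),V(x'))$, keep $x$ and end the phase. Otherwise set $x\leftarrow x'$ and repeat.
>
> Return $x$.

The climb produces the part of $\pi_{\beta_{n+1}}$ that a swap can reach from below. The settling phase supplies the rest. The algorithm needs no normalizing constants and no bound on the density ratios.

**Theorem 4.1.** *On every problem with zero defect, the output of Algorithm 1 has law exactly $\pi_1$, and*
$$\mathbb EQ=1+4\sum_{n=0}^{N-1}\frac1{a_n}\le1+8\lceil4\Lambda\rceil .$$

### 4.2. Lower bounds

**Theorem 4.2.** *For every energy law with $\Lambda\ge64$, there is a problem with that energy law and zero defect on which:*

1. *every sampler with error at most $1/4$ has $\mathbb EQ\ge\Lambda/32$;*
2. *every copy-free sampler with error at most $1/4$ has $\mathbb EQ\ge\Lambda^2/2000$.*

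Theorems 4.1 and 4.2 give the GCB a meaning that does not refer to PT. Up to absolute constants, it is the cost of sampling under ELE. The quadratic bound for copy-free samplers is matched in Theorem 5.1.

The explorers of the hard problem are two-block Gibbs samplers. By Theorem 3.1, reversing their scan order would reduce the cost to two calls. The same problem limits how much PT can gain from parallelism.

**Theorem 4.3.** *On the problem of Theorem 4.2, run PT with $N+1$ chains from independent reference draws. Allow any schedule, and any communication scheme that permutes the states using the past energies and independent randomness. If the target component after $t$ iterations is within $1/4$ of $\pi_1$ in total variation, then*
$$t\ge\frac{c\,\Lambda^2}{\log(N+\Lambda)}-\Lambda,$$
*where $c>0$ is an absolute constant.*

For $N\asymp\Lambda$, the order $N\Lambda$ suggested by [10] therefore cannot be improved by more than a logarithm through a better communication scheme.

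## 5. The cost of sampling: approximate local exploration

### 5.1. Upper bounds

**Theorem 5.1.** *Let $\Lambda\ge1$ and $0\le\delta\le1/8$. On every problem with defect at most $\delta$:*

1. *Algorithm 1 has error at most $50\,\delta\Lambda$ and cost at most $1+80\Lambda$.*
2. *For $0<\varepsilon\le1/4$, a copy-free sampler depending only on $\nu$, $\delta$ and $\varepsilon$ has error at most $\varepsilon$ and cost at most $C\Lambda^2e^{60\delta\Lambda}\log(1/\varepsilon)$, where $C$ is an absolute constant.*

The second sampler is a version of simulated tempering [6].

### 5.2. Lower bounds

**Theorem 5.2.** *Let $\Lambda\ge64$, $0<\delta\le1/8$ and $0\le\varepsilon\le\min\{1/4,\delta\Lambda/16\}$. For every energy law with barrier $\Lambda$, there is a problem with that energy law, reversible explorers and defect at most $\delta$, on which every sampler with error at most $\varepsilon$ has*
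$$\mathbb EQ\ge\frac{\Lambda^2}{192}\,e^{\delta\Lambda/4}.$$

For a fixed error $\varepsilon$, the optimal cost is thus linear when $\delta\Lambda\le\varepsilon/50$ and at least quadratic when $\delta\Lambda\ge16\varepsilon$. It grows by a factor of order $\Lambda$ while the defect changes by a constant factor. In particular, the bias of Algorithm 1 is of the smallest possible order for any sampler of subquadratic cost, whenever $\delta\Lambda\le4$.

The two-call sampler of Corollary 3.2 is far more fragile. A polynomially small defect already forces nearly linear cost.

**Proposition 5.3.** *Let $\Lambda\ge64$ and $0<\delta\le1/\Lambda$. For every energy law with barrier $\Lambda$, there is a problem with that energy law, reversible explorers and defect at most $\delta$, on which every sampler with error at most $1/4$ has $\mathbb EQ\ge\Lambda/(12\log(3/\delta))$.*

## 6. Practical guidance and discussion

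Our results suggest three guidelines.

1. If reversible explorers are believed to satisfy ELE, first apply the target explorer directly to reference draws. If PT is really needed, then ELE fails in a way that matters.
2. Energy autocorrelations should be judged against $\Lambda^{-2}$, not against one. In the problem of Theorem 5.2, every square-integrable function of the energy has stationary lag-one autocorrelation at most $4\delta^2$ under each explorer, by Lemma D.1(a). Yet sampling is exponentially hard once $\delta\Lambda$ is large.
3. Algorithm 1 should be used only when the defect is known to be small compared with $1/\Lambda$. Unlike PT, it has no invariance property that protects it when the model fails.

The quadratic cost of tempering is wasteful under exact ELE. It is unavoidable for any method that must tolerate a defect of order $1/\Lambda$.

Our lower bounds are worst-case over problems with a given energy law, and they concern samplers that see states only through their energies. We have not located the transition within the window $1/200<\delta\Lambda<4$. We also leave open whether PT itself, from an arbitrary initial state, tolerates a defect as large as simulated tempering does.

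## Appendix A. Properties of the GCB

To handle atoms, attach an independent uniform tie-breaker to the energy. Let $\rho_\beta=\nu_\beta\otimes\mathrm{Unif}[0,1]$, and order the pairs $y=(v,u)$ lexicographically. Put $F_\beta(y)=\rho_\beta\{y':y'\le y\}$, which is uniform on $[0,1]$ under $\rho_\beta$.

Let $\psi(p)=\log(2p)$ for $p\le1/2$, and $\psi(p)=-\log(2-2p)$ for $p\ge1/2$. Then
$$\Xi_\beta(y)=|\psi(F_\beta(y))|$$
is standard exponential under $\rho_\beta$.

**Lemma A.1.** *If $0<F_0(y)<1$ and $\beta\le\beta'$, then*
$$\psi(F_{\beta'}(y))-\psi(F_\beta(y))\ge\Lambda(\beta')-\Lambda(\beta).$$
*In particular, $\Lambda<\infty$.*

*Proof.* The map $\beta\mapsto p=F_\beta(y)\in(0,1)$ is continuous on $[0,1]$ and smooth on $(0,1)$. Let $G(w)=\nu_\beta(-\infty,w]$ and $Y=(V,U)\sim\rho_\beta$. The events $\{Y\le y\}$ and $\{V\le w\}$ are nested, so
$$\frac{\mathrm dp}{\mathrm d\beta}=-\mathrm{Cov}(1\{Y\le y\},V)=\int\mathrm{Cov}(1\{Y\le y\},1\{V\le w\})\,\mathrm dw=\int(\min\{p,G\}-pG)\,\mathrm dw.$$
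The integrand equals $(1-p)G$ or $p(1-G)$. In either case it is at least $\min\{p,1-p\}\,G(1-G)$. Now use $\int G(1-G)\,\mathrm dw=\lambda(\beta)$ and $\psi'(p)=1/\min\{p,1-p\}$. ∎

Choosing $y$ with $\psi(F_0(y))=-\Lambda/2$ gives $F_1(y)-F_0(y)\ge1-e^{-\Lambda/2}$. Hence $\Lambda\le-2\log(1-\mathrm{TV}(\pi_0,\pi_1))$, which sharpens the bound $2\,\mathrm{TV}/(1-\mathrm{TV})$ of [10, Proposition A.4].

The next lemma drives all our lower bounds. It says that one energy reveals the position along the path up to an error of order one.

**Lemma A.2.** *There is a measurable function $h$ with values in $[0,\Lambda]$ such that $|h(y)-\Lambda(\beta)|\le\Xi_\beta(y)$ for all $y$ and $\beta$.*

*Proof.* Let $\beta^*=\sup\{\beta:F_\beta(y)<1/2\}$, with $\sup\emptyset=0$, and set $h(y)=\Lambda(\beta^*)$. This is monotone in $y$, hence measurable. If $F_0(y)\in\{0,1\}$, then $\Xi_\beta(y)=\infty$ and there is nothing to prove.

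Otherwise $F_\beta(y)$ is continuous and nondecreasing in $\beta$. If $\beta<\beta^*$, then $\psi(F_{\beta^*}(y))\le0$, and Lemma A.1 gives $-\psi(F_\beta(y))\ge h(y)-\Lambda(\beta)\ge0$. If $\beta>\beta^*$, then $\psi(F_{\beta^*}(y))\ge0$, and it gives $\psi(F_\beta(y))\ge\Lambda(\beta)-h(y)\ge0$. ∎

We write $H(\beta)=\rho_\beta(h)$. Lemma A.2 gives $|H(\beta)-\Lambda(\beta)|\le1$ and $\mathrm{Var}_{\rho_\beta}(h)\le2$.

**Lemma A.3.** *$1-a_n\le2(\Lambda(\beta_{n+1})-\Lambda(\beta_n))$.*

*Proof.* Let $V\sim\nu_{\beta_n}$ and $W\sim\nu_{\beta_{n+1}}$ be independent. Exchanging the two variables shows that $\mathbb E[\alpha_n(V,W);W<V]=\mathbb P(W>V)$. Therefore $1-a_n=\nu_{\beta_{n+1}}(\phi)$, where $\phi(w)=\mathbb E\,\mathrm{sgn}(V-w)$.

By symmetry, $\nu_{\beta_n}(\phi)=0$. With $W,W'$ independent draws from $\nu_s$,
$$\frac{\mathrm d}{\mathrm ds}\nu_s(\phi)=-\tfrac12\mathbb E[(\phi(W)-\phi(W'))(W-W')]\le2\lambda(s),$$
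because $|\phi|\le1$. Integrate over $[\beta_n,\beta_{n+1}]$. ∎

## Appendix B. Proof of Theorem 3.1 and Corollary 3.2

The density $\mathrm d\pi_{\beta'}/\mathrm d\pi_\beta$ is $g\circ V$, where $g(v)\propto e^{(\beta-\beta')v}$ and $\nu_\beta(g)=1$. By the definition of $K^*$,
$$(\pi_{\beta'}K^*)(\mathrm dx)=K(g\circ V)(x)\,\pi_\beta(\mathrm dx).$$
Condition 1 makes the density on the right equal to one, which is condition 2.

Conversely, assume condition 2 and apply it for all rational $\beta'$. For almost every $x$, the Laplace transforms of $V_*K(x,\cdot)$ and $\nu_\beta$ agree on a dense subset of $[-\beta,1-\beta]$ that includes both endpoints. They are therefore finite and equal on this interval, and the two laws coincide.

Condition 1 clearly implies condition 3. Under condition 3, $\langle f\circ V,K(f\circ V)\rangle_{\pi_\beta}=0$ for every bounded $f$ with $\nu_\beta(f)=0$. If $K$ is self-adjoint and positive semidefinite, this forces $K(f\circ V)=0$ almost everywhere. A countable determining family of functions $f$ then gives condition 1.

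For the corollary, $K_\beta^*=K_\beta$ gives $\pi_0K_\beta=\pi_\beta$ for every $\beta$. The first exploration step of PT thus produces $\bigotimes_n\pi_{\beta_n}$, and all later moves preserve it. ∎

## Appendix C. Proofs of the upper bounds

Define
$$a_n^\uparrow(x)=\int\alpha_n(V(x),w)\,\nu_{\beta_{n+1}}(\mathrm dw),\qquad a_n^\downarrow(x)=\int\alpha_n(w,V(x))\,\nu_{\beta_n}(\mathrm dw).$$
Both take values in $[0,1]$ and depend only on the energy. The expression $e^{-\beta_nv-\beta_{n+1}w}\alpha_n(v,w)$ is symmetric in $v$ and $w$, so
$$m_n(\mathrm dx):=a_n^\uparrow(x)\,\pi_{\beta_n}(\mathrm dx)=a_n^\downarrow(x)\,\pi_{\beta_{n+1}}(\mathrm dx). \tag{2}$$
The measure $m_n$ has mass $a_n$. If the defect is at most $\delta$, then for every $x$,
$$|K_{\beta_n}a_n^\uparrow(x)-a_n|\le\delta,\qquad |K_{\beta_{n+1}}a_n^\downarrow(x)-a_n|\le\delta. \tag{3}$$

### C.1. Proof of Theorem 4.1 and Theorem 5.1(1)

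Fix $n$. Write $a=a_n$, $m=m_n$, and $\pi,K$ and $\pi',K'$ for the distributions and explorers at $\beta_n$ and $\beta_{n+1}$. First consider an idealized round in which each $V(x'')$ is replaced by an independent draw from its exact law. When $\delta=0$, this is the actual round.

Start the round from $x\sim\pi$. By invariance of $\pi$ and by (2) and (3), the law after the climb is
$$\mu(\mathrm dx')=\int\pi(\mathrm dx)\frac{K(x,\mathrm dx')\,a_n^\uparrow(x')}{Ka_n^\uparrow(x)}\ \ge\ \frac{m(\mathrm dx')}{a+\delta}.$$

Let $R(x,\mathrm dx')=K'(x,\mathrm dx')(1-a_n^\downarrow(x'))$. The law after settling is
$$\sum_{k\ge0}(\mu R^k)(\mathrm dx)\,K'a_n^\downarrow(x)\ \ge\ \frac{a-\delta}{a+\delta}\sum_{k\ge0}(mR^k)(\mathrm dx).$$
Invariance of $\pi'$ and (2) give $\pi'=m+\pi'R$. Since $R1\le1-a+\delta<1$, iterating this identity gives $\pi'=\sum_kmR^k$. The idealized round therefore ends within $2\delta/(a+\delta)\le4\delta$ of $\pi'$.

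If $\delta=0$, it ends exactly at $\pi'$. Each phase then consists of a geometric number of tests with mean $1/a$, and each test uses two calls. Induction on $n$ proves Theorem 4.1.

For $\delta>0$, the idealized round makes at most $2/(a-\delta)\le16/3$ tests on average. At each test, the actual and idealized values of $V(x'')$ can be coupled to agree with probability at least $1-\delta$. So the actual round, started from $\pi$, ends within $4\delta+16\delta/3\le10\delta$ of $\pi'$.

Markov kernels contract total variation, so the errors of the $N\le5\Lambda$ rounds add up to at most $50\delta\Lambda$. Each actual test ends its phase with conditional probability at least $a-2\delta\ge1/4$. Hence $\mathbb EQ\le1+16N\le1+80\Lambda$. ∎

### C.2. Proof of Theorem 5.1(2)

Extend the schedule by $\beta_n=1$ for $N<n\le2N$, so that $\alpha_n=1$ for $n\ge N$. Consider the following Markov kernel $P$ on pairs $(n,x)$.

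1. Replace $x$ by a draw from $K_{\beta_n}(x,\cdot)$.
2. Move to level $n+1$ with probability $a_n^\uparrow(x)/2$ if $n<2N$. Move to level $n-1$ with probability $a_{n-1}^\downarrow(x)/2$ if $n>0$. Otherwise stay.

Each step makes one call and reuses no state. By (2), the chain preserves $\Pi(n,\mathrm dx)=\pi_{\beta_n}(\mathrm dx)/(2N+1)$.

*Hitting level zero.* Let $\kappa=(1+2\delta)/(1-2\delta)$, so that $(a_n+\delta)/(a_n-\delta)\le\kappa\le e^{6\delta}$. Define
$$c_{2N}=0,\qquad c_{n-1}=1+\kappa c_n,\qquad \varphi(n)=\sum_{j<n}\frac{2c_j}{a_j-\delta}.$$
By (3), from any state at level $n\ge1$ the expected change in $\varphi$ is at most $\kappa c_n-c_{n-1}=-1$. Also $c_j\le2Ne^{12\delta N}$, so $0\le\varphi\le24N^2e^{12\delta N}$.

Let $\tau$ be the time at which the chain first completes a step from level zero. The drift bound gives $\mathbb E\tau\le M:=25N^2e^{12\delta N}$ from every starting state. Because $K_0(x,\cdot)=\pi_0$, the state at time $\tau$ has a fixed law $\gamma$.

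*Mixing.* We use shift-coupling [1]. Put $T=\lceil4M\rceil$ and $\bar P=T^{-1}\sum_{t=1}^TP^t$. The sums of a $[0,1]$-valued function of the chain over the times $1,\dots,T$ and over $\tau+1,\dots,\tau+T$ differ by at most $\tau$. By the strong Markov property,
$$\mathrm{TV}(\bar P(s,\cdot),\gamma\bar P)\le M/T\le1/4$$
for every state $s$. So $\bar P$ contracts total variation by a factor $1/2$.

Start at level zero and apply $\bar P$ a total of $k=\lceil\log_2(4/\varepsilon)\rceil$ times. This uses at most $kT$ calls and gives a law within $\varepsilon/4$ of $\Pi$. Output $x$ if the level is at least $N$, and otherwise start again.

That event has $\Pi$-probability greater than $1/2$, and conditionally on it $x\sim\pi_1$ under $\Pi$. Conditioning on it multiplies the total variation distance by at most four, so the error is at most $\varepsilon$. Each attempt succeeds with probability at least $1/4$, so $\mathbb EQ\le4kT$. Finally, $N\le5\Lambda$. ∎

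## Appendix D. Proofs of the lower bounds

Throughout this appendix $q=\mathbb EQ\ge1$, and we may assume $q<\infty$. The states contain a coordinate $y=(v,u)$ as in Appendix A, and their energy is $v$. We allow the sampler to see all of $y$, which can only help it.

### D.1. A family of problems

Fix $0<\theta\le1/8$ and let $p(s)=\frac\theta2e^{-\theta|s|}$. On states $(y,z)$ with $z\in\mathbb R$, define
$$\pi_\beta(\mathrm dy,\mathrm dz)=\rho_\beta(\mathrm dy)\,p(z-h(y))\,\mathrm dz.$$
This is an annealing path with energy law $\nu$. Under $\pi_\beta$, the variable $\eta=z-h(y)$ has density $p$ and is independent of $y$. We use two Gibbs updates, both reversible with respect to $\pi_\beta$.

- $G_\beta$ keeps $z$ and redraws $y$ from $\rho_\beta(\mathrm dy\mid z)\propto p(z-h(y))\rho_\beta(\mathrm dy)$.
- $R_\beta$ keeps $\eta$ and redraws $y$ from $\rho_\beta$.

**Lemma D.1.** *Let $g_z$ be the density of $\rho_\beta(\cdot\mid z)$ with respect to $\rho_\beta$. For all $\beta$, $z$ and $z'$:*

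*(a) $\|g_z-1\|_{L^2(\rho_\beta)}\le2\theta$, and hence $\mathrm{TV}(\rho_\beta(\cdot\mid z),\rho_\beta)\le\theta$.*

*(b) Under $\rho_\beta(\cdot\mid z)$, the mean of $h$ is within $3\theta$ of $H(\beta)$, and its variance is at most $4$.*

*(c) $\mathrm{KL}(\rho_\beta(\cdot\mid z)\,\|\,\rho_\beta(\cdot\mid z'))\le12\theta^2$.*

*Proof.* Write $g_z=w_z/\rho_\beta(w_z)$, where $w_z(y)=p(z-h(y))/p(z-\Lambda(\beta))$. Lemma A.2 gives $|\log w_z|\le\theta\Xi_\beta$. Since $\Xi_\beta$ is standard exponential,
$$\rho_\beta(w_z)\ge\frac1{1+\theta},\qquad \rho_\beta\big((w_z-1)^2\big)\le\rho_\beta\big((e^{\theta\Xi_\beta}-1)^2\big)=\frac{2\theta^2}{(1-\theta)(1-2\theta)}.$$
Thus $\|g_z-1\|_2^2\le2\theta^2(1+\theta)^2/((1-\theta)(1-2\theta))\le4\theta^2$, which proves (a).

By Cauchy–Schwarz, the mean of $h$ shifts by at most $2\theta\sqrt2\le3\theta$. Its variance is at most
$$(1+\theta)\,\rho_\beta(\Xi_\beta^2e^{\theta\Xi_\beta})=\frac{2(1+\theta)}{(1-\theta)^3}\le4.$$
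This proves (b).

For (c), the sum of the two Kullback–Leibler divergences is
$$\rho_\beta\big((g_z-g_{z'})(\log w_z-\log w_{z'})\big)\le4\theta\cdot2\sqrt2\,\theta\le12\theta^2. \qquad ∎$$

### D.2. Proof of Theorem 4.2

Take $\theta=8/\Lambda$. For $\beta>0$, let $K_\beta$ apply $G_\beta$ and then $R_\beta$. The second update draws $y$ afresh from $\rho_\beta$, so the defect is zero.

*The coordinate $z$ must travel far.* Under $\pi_1$,
$$\mathbb P(z\le\Lambda/2)\le\mathbb P(h(y)\le3\Lambda/4)+\mathbb P(\eta\le-\Lambda/4)\le e^{-\Lambda/4}+\tfrac12e^{-2}<0.07.$$
So a sampler with error at most $1/4$ outputs a state with $z>\Lambda/2$ with probability at least $0.68$.

Let the *transcript* consist of the sampler's own randomness and the coordinates $y$ of all created states. Each new $y$ has law $\rho_\beta$ regardless of the past. The transcript can therefore be generated first, and the hidden variables afterwards, along the lineages that it specifies.

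In particular, the value $\eta$ at the root of the output has density $p$, and $\mathbb P(\eta>\Lambda/4)<0.07$. Writing $z_{\mathrm{out}}$ for the coordinate $z$ of the output, we get
$$\mathbb P(|z_{\mathrm{out}}-\eta|>\Lambda/4)\ge0.6. \tag{4}$$

*Decomposing the displacement.* Suppose the lineage of the output has a root with coordinate $y_0$, followed by $k$ calls with parameters $b_1,\dots,b_k$ and resulting coordinates $y_1,\dots,y_k$. Put $b_0=0$. Let $\tilde y_j$ be the intermediate value drawn by $G_{b_j}$.

The $j$th call changes $z$ by $h(y_j)-h(\tilde y_j)$. Hence
$$z_{\mathrm{out}}-\eta=H(0)+W-D, \tag{5}$$
where $0\le H(0)\le1$ and
$$W=\sum_{j=0}^k\big(h(y_j)-H(b_j)\big),\qquad D=\sum_{j=1}^k\big(h(\tilde y_j)-H(b_j)\big).$$

Condition on the transcript. By Lemma D.1(b), each term of $D$, given the preceding hidden variables, has mean at most $3\theta$ in absolute value and variance at most $4$. Therefore
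$$\mathbb E[\,|D|\mid\text{transcript}\,]\le3\theta k+2\sqrt k. \tag{6}$$
Since $k\le Q$, combining (4), (5) and (6) gives
$$0.15\,\Lambda\le1+\mathbb E|W|+24q/\Lambda+2\sqrt q. \tag{7}$$

*General samplers.* Let $\xi_s=h(y)-H(\beta)$, where $\beta$ is the parameter of the $s$th call and $y$ is its result. The $\xi_s$ are martingale differences with conditional second moment at most $2$. So
$$\mathbb E|W|\le\mathbb E\sum_{s\le Q}|\xi_s|\le\sqrt2\,q.$$
The right side of (7) is then at most $4.8q$, which gives $q\ge\Lambda/32$.

*Copy-free samplers.* Let $T_i$ count the calls that create the $i$th root or one of its descendants. Let $M^i_s$ be the sum of the $\xi$'s over those calls up to time $s$. The root to which a call belongs is determined before the call is made, so each $M^i$ is a martingale.

For a copy-free sampler, the descendants of a root form a single line. Hence $W=M^i_s$ for some $i$ and $s$. Doob's inequality gives
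$$\mathbb EW^2\le\sum_i\mathbb E\sup_s(M^i_s)^2\le8\sum_i\mathbb ET_i=8q.$$
Now (7) gives $0.15\Lambda\le6\sqrt q+24q/\Lambda$, which fails if $q\le\Lambda^2/2000$. ∎

### D.3. Proof of Theorem 4.3

PT run for $t$ iterations is a copy-free sampler with at most $N+1+t$ roots, with $k\le t$, and with $T_i\le t+1$. We may assume $t\le\Lambda^2/4000$. By (6) and Markov's inequality, $\mathbb P(|D|>\Lambda/8)\le0.31$. Then (4) and (5) give
$$\mathbb P(|W|>\Lambda/10)\ge0.29.$$

Each $\xi_s$ is conditionally centred and satisfies $|\xi_s|\le\Xi+1$, with $\Xi$ conditionally standard exponential. For $|r|\le1/2$, its conditional moment generating function at $r$ is therefore at most
$$1+\tfrac{r^2}2\,\mathbb E\big[(\Xi+1)^2e^{(\Xi+1)/2}\big]\le e^{22r^2}.$$

Put $L=t+\Lambda$ and $r=\Lambda/(440L)$. The maximal inequality for the exponential supermartingales of $\pm M^i$, and a union bound over the roots, give
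$$0.29\le2(N+1+t)\,e^{-r\Lambda/10+22r^2L}=2(N+1+t)\,e^{-\Lambda^2/(8800L)}.$$
Since $7(N+1+t)\le(N+\Lambda)^2$, it follows that $L\ge\Lambda^2/(17600\log(N+\Lambda))$. ∎

### D.4. Proof of Theorem 5.2

Take $\theta=\delta$ and $K_\beta=G_\beta$ for $\beta>0$. These explorers are reversible, and their defect is at most $\delta$ by Lemma D.1(a). They never change $z$.

Let $\mu_\beta$ be the law of $z$ under $\pi_\beta$. Draw $z_1,z_2,\dots$ independently from $\mu_0$ in advance, and assign $z_i$ to the $i$th root. Every call belonging to root $i$, including the call that creates it, reveals a draw from $\rho_\beta(\cdot\mid z_i)$.

*The law of the output stays close to $\mu_0$.* Let $I$ be the root of the output, and let $T_i$ be as above. Define
$$f_i(z)=\mathbb P(I=i\mid z_i=z),\qquad t_i(z)=\mathbb E[T_i\mid z_i=z],$$
and put $f=\sum_if_i$ and $t=\sum_it_i$. Then $f$ is the density of $z_{\mathrm{out}}$ with respect to $\mu_0$, and $\mu_0(t)=q$.

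Compare the laws of the transcript, together with $(z_j)_{j\ne i}$, under $z_i=z$ and under $z_i=z'$. By the chain rule and Lemma D.1(c), their Kullback–Leibler divergence is at most $12\delta^2t_i(z)$. This divergence dominates the squared Hellinger distance, so
$$\big(\sqrt{f_i(z)}-\sqrt{f_i(z')}\big)^2\le12\delta^2t_i(z).$$

The triangle inequality in $\ell^2$ gives $\sqrt{f(z')}\le\sqrt{f(z)}+\delta\sqrt{12\,t(z)}$. Integrate over $z\sim\mu_0$ and apply Jensen's inequality. For every $z'$,
$$f(z')\le\big(1+\delta\sqrt{12q}\big)^2. \tag{8}$$

*The law $\mu_1$ is far from $\mu_0$.* Let $A=(\Lambda,\infty)$. We have $\mathbb P(\eta>s)\le\frac12e^{-\delta s}$ for every real $s$, and $\eta$ is symmetric. By Lemma A.2, $h\le\Xi_0$ and $\Lambda-h\le\Xi_1$. Hence
$$\mu_0(A)\le\frac{e^{-\delta\Lambda}}{2(1-\delta)},\qquad \mu_1(A^c)\le\frac1{2(1-\delta)}.$$

The output lies in $\{z\in A\}$ with probability at least $\mu_1(A)-\varepsilon$. By (8),
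$$\big(1+\delta\sqrt{12q}\big)^2\ge\frac{\mu_1(A)-\varepsilon}{\mu_0(A)}\ge e^{\delta\Lambda}(1-2\delta-2\varepsilon)\ge e^{\delta\Lambda-4\delta-4\varepsilon}\ge e^{\delta\Lambda/2}.$$
The third inequality uses $1-s\ge e^{-2s}$ on $[0,3/4]$. The last uses $\Lambda\ge16$ and $\varepsilon\le\delta\Lambda/16$.

Finally, $e^s-1\ge se^{s/2}$ for $s\ge0$. Thus $\delta\sqrt{12q}\ge(\delta\Lambda/4)e^{\delta\Lambda/8}$, which is the claim. ∎

### D.5. Proof of Proposition 5.3

Take states $(y,m)$ with $m\in\{0,1\}$, and let $\pi_\beta=\rho_\beta\otimes\mathrm{Bernoulli}(1/4)$. Put $\ell=\log(3/\delta)$ and $A_\beta=\{\Xi_\beta>\ell\}$, so that $\rho_\beta(A_\beta)=\delta/3$. For $\beta>0$, define $K_\beta$ as follows.

- From $(y,0)$ with $y\notin A_\beta$, move to $(y',0)$ with $y'\sim\rho_\beta(\cdot\mid A_\beta^c)$.
- From $(y,0)$ with $y\in A_\beta$, move to $(y',1)$ with $y'\sim\rho_\beta$.
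- From $(y,1)$, with probability $\delta$ move to $(y',0)$ with $y'\sim\rho_\beta(\cdot\mid A_\beta)$. Otherwise move to $(y',1)$ with $y'\sim\rho_\beta$.

The stationary flow between $(y,0)$ and $(y',1)$ is $\frac34 1_{A_\beta}(y)\rho_\beta(\mathrm dy)\rho_\beta(\mathrm dy')$ in both directions. The other flows are clearly symmetric. So $K_\beta$ is reversible, and its defect is at most $\delta$.

The event $\{m=0,\ h(y)\ge\Lambda-3\}$ has $\pi_1$-probability at least $\frac34(1-e^{-3})>0.71$. The output therefore lies in it with probability at least $0.46$. When it does, one of the following occurs.

1. Some call changes $m$ from $1$ to $0$. This has probability at most $\delta q$.
2. Some root has $h(y)>\Lambda/2$. This has probability at most $e^{-\Lambda/2}q$.
3. The lineage of the output has $m=0$ throughout and starts with $h(y)\le\Lambda/2$.

In the third case, each call along the lineage has its input and its output outside $A_\beta$. By Lemma A.2, it changes $h$ by at most $2\ell$. Hence $Q\ge(\Lambda/2-3)/(2\ell)\ge\Lambda/(5\ell)$, which has probability at most $5\ell q/\Lambda$.

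Since $\ell>5$ and $\delta+e^{-\Lambda/2}\le2/\Lambda$, we obtain $0.46\le5.4\,\ell q/\Lambda$. Therefore $q\ge\Lambda/(12\ell)$. ∎
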